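\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Pareto-Optimality for Three Classes of Placement Delivery Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded caching scheme should have a low rate and should divide each file into few packets. For a scheme given by a placement delivery array (PDA), both quantities can be read from the array. Cheng, Yan, Tang and Jiang proved that the Maddah-Ali--Niesen PDA and two of its conjugates are Pareto-optimal for these quantities, among PDAs with the same number of users and the same memory ratio.

We give a short, self-contained proof of their theorem for all of its parameters. It rests on one property of a single integer entry. For the Maddah-Ali--Niesen PDA, a weighted count gives the minimum rate, and an exchange of two columns in the star set of a row gives the minimum packet number at that rate. Each of the other two classes needs just one known elementary count. Recursive lower bounds, conjugation and earlier results on regular PDAs are not needed.
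\end{abstract}

\begin{IEEEkeywords}
Coded caching, placement delivery array, Pareto-optimality, rate, packet number, exchange argument.
\end{IEEEkeywords}

\section{Introduction}
Caching relieves a congested network by moving part of its traffic to quiet hours. In the model of Maddah-Ali and Niesen \cite{AN}, a server holding $N$ files broadcasts to $K$ users, each of whom can store $M$ files. A scheme has two costs: the \emph{rate} $R$, which is the amount broadcast after the requests arrive, and the \emph{packet number} $F$, which is the number of pieces of each file. When $t=KM/N$ is an integer, the scheme of \cite{AN}, called the MN scheme, has $R=(K-t)/(t+1)$ and $F=\binom Kt$. This rate is optimal under uncoded placement when $N\geq K$ \cite{WTP,YMA}, but the packet number is large.

Yan et al.\ \cite{YCTC} introduced $(K,F,Z,S)$ placement delivery arrays, which give schemes with $M/N=Z/F$ and $R=S/F$. Cheng, Yan, Tang and Jiang \cite{CYTJ} studied the PDAs for which neither cost can be lowered without raising the other, when $K$ and $M/N$ are fixed. Their main result \cite[Theorems 4, 9 and 10]{CYTJ} is that the three classes in Table~\ref{tab-parameters} have this property. The class $\mathbf P_0$ describes the MN scheme, and they obtained $\mathbf P_1$ and $\mathbf P_2$ as its conjugates.

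\begin{table}[htbp]
\centering
\caption{The three classes of PDAs, for integers $k$ and $t$}
\label{tab-parameters}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
PDA & $K$ & $F$ & $Z$ & $S$ & Range\\ \hline
$\mathbf P_0$ & $k$ & $\binom kt$ & $\binom{k-1}{t-1}$ & $\binom k{t+1}$ & $0<t<k$\\ \hline
$\mathbf P_1$ & $\binom k{t+1}$ & $\binom kt$ & $\binom kt-(t+1)$ & $k$ & $0<t<k-1$\\ \hline
$\mathbf P_2$ & $\binom kt$ & $k$ & $t$ & $\binom k{t+1}$ & $0<t<k$\\ \hline
\end{tabular}
\end{table}

The proof in \cite{CYTJ} uses a quadratic double count, a result of \cite{YCTC} on regular PDAs, a recursive bound with nested ceilings, and a description of PDAs by sets of triples. Parts of the theorem have since been treated in other ways. Wei \cite{Wei} gave a direct count for the bound needed for $\mathbf P_2$; see also Niu and Cao \cite{NC}. Do Duc, Shao and Xing \cite{DSX} studied the packet number of rate-optimal schemes in which all packets are cached equally often, by averaging over orderings of the users. Cheng, Huang, Wu and Wang \cite{CHWW} also used such orderings, to bound the rate for a fixed packet number.

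In this paper the whole theorem is deduced from one observation: if an integer occurs in a row and in a column, then the entry where they cross is that integer or a star. The main simplification concerns $\mathbf P_0$. One weighted count gives the rate bound and shows that, at equality, the star sets of the rows are closed under exchanging one element. All $\binom kt$ possible star sets must then occur. We have not seen this argument used for PDAs before. For $\mathbf P_1$ we show that counting the integers in one row and one column settles everything. For $\mathbf P_2$ we keep Wei's count, and for existence we use the subset construction of Shangguan, Zhang and Ge \cite{SZG}. These known ingredients are proved here too.

Section~\ref{sec-pre} contains the definitions. The lower bounds are proved in Section~\ref{sec-bounds}, the arrays are built in Section~\ref{sec-construction}, and the theorem follows in Section~\ref{sec-optimal}. Section~\ref{sec-comparison} compares the proof with earlier ones, and Section~\ref{sec-conclusion} concludes.

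\section{Preliminaries}
\label{sec-pre}
We write $[0,n)=\{0,1,\ldots,n-1\}$.

\subsection{Placement delivery array}
\begin{definition}[\cite{YCTC}]
Let $\mathbf P=(p_{i,j})$ be an $F\times K$ array over $[0,S)\cup\{*\}$ in which every integer of $[0,S)$ occurs. It is a $(K,F,S)$ \emph{PDA} if
\begin{itemize}
\item[C1.] whenever distinct cells $(i,j)$ and $(i',j')$ hold the same integer, we have $i\neq i'$, $j\neq j'$ and $p_{i,j'}=p_{i',j}=*$.
\end{itemize}
It is a $(K,F,Z,S)$ \emph{PDA} if, in addition,
\begin{itemize}
\item[C2.] the number of stars in every column is $Z$.
\end{itemize}
\end{definition}

\subsection{Coded caching schemes and Pareto-optimality}
In the scheme associated with a PDA \cite{YCTC}, user $j$ stores packet $i$ of every file when $p_{i,j}=*$. For each integer $s$, the server broadcasts the sum, over the cells with $p_{i,j}=s$, of packet $i$ of the file requested by user $j$. Accordingly, $Z/F$ is called the \emph{memory ratio} of the PDA and $R=S/F$ its \emph{rate}.

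\begin{definition}
A $(K,F^*,Z^*,S^*)$ PDA is \emph{Pareto-optimal} if every $(K,F,Z,S)$ PDA with
\begin{equation}
\label{eq-competitor}
\frac ZF=\frac{Z^*}{F^*},\qquad F\leq F^*,\qquad \frac SF\leq\frac{S^*}{F^*}
\end{equation}
has $F=F^*$ and $S=S^*$.
\end{definition}

Equivalently, fewer packets force a higher rate, and a lower rate forces more packets. This is the property established in \cite{CYTJ}.

\section{Lower bounds on $S$}
\label{sec-bounds}
Given a PDA, let $A_i$ be the set of columns in which row $i$ has a star. We call it the \emph{star set} of row $i$. Let $T_s$ be the set of columns containing the integer $s$.

\begin{lemma}
\label{lem-entry}
If $p_{i,j}=s$ is an integer entry of a $(K,F,S)$ PDA, then
\begin{itemize}
\item[(a)] $T_s\subseteq A_i\cup\{j\}$;
\item[(b)] $s$ is the only integer common to row $i$ and column $j$;
\item[(c)] every other row containing $s$ has a star in column $j$.
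\end{itemize}
\end{lemma}
\begin{proof}
If $s$ occurs in another cell $(i',j')$, then C1 gives $p_{i,j'}=*$ and $p_{i',j}=*$. These are (a) and (c). If an integer other than $s$ occurred in both row $i$ and column $j$, then C1 would give $p_{i,j}=*$. This proves (b).
\end{proof}

\subsection{The first lower bound and its equality case}
\begin{theorem}
\label{th-first}
If the rows of a $(K,F,S)$ PDA contain $t$ stars on average, then
\begin{equation}
\label{eq-first}
\frac SF\geq\frac{K-t}{t+1}.
\end{equation}
If equality holds, then $t$ is an integer and every $t$-subset of the columns is a star set, so that $F\geq\binom Kt$.
\end{theorem}
\begin{proof}
Give each of the $|T_s|$ occurrences of $s$ the weight $1/|T_s|$. The total weight is $S$. Row $i$ has $K-|A_i|$ integer entries, each of weight at least $1/(|A_i|+1)$ by Lemma~\ref{lem-entry}(a). Hence
\begin{equation}
\label{eq-weights}
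S\geq\sum_{i=0}^{F-1}\frac{K-|A_i|}{|A_i|+1}\geq F\,\frac{K-t}{t+1},
\end{equation}
because $\frac{K-z}{z+1}=\frac{K+1}{z+1}-1$ is strictly convex for $z\geq0$.

Suppose that equality holds. The second inequality in \eqref{eq-weights} forces $|A_i|=t$ for every $i$, and the first forces
\begin{equation}
\label{eq-tight}
T_s=A_i\cup\{j\}\qquad\text{whenever }p_{i,j}=s.
\end{equation}
Take any row $i$ and any columns $x\in A_i$ and $j\notin A_i$. By \eqref{eq-tight}, the integer $s=p_{i,j}$ occurs in column $x$, say in row $i'$. Applying \eqref{eq-tight} to that occurrence gives
\[
A_{i'}=T_s\setminus\{x\}=(A_i\setminus\{x\})\cup\{j\}.
\]
So replacing any element of a star set by any column outside it yields a star set. Every $t$-subset can be reached from $A_0$ by such replacements.
\end{proof}

\begin{remark}
If the array has $n$ integer entries, then $t=K-n/F$, and \eqref{eq-first} is the inequality $S\geq nF/(KF+F-n)$ of \cite[Theorem 3]{CYTJ}. The second assertion contains \cite[Theorem 4]{CYTJ}. The convexity step is familiar from the converse for uncoded placement \cite{YMA}. The last step is the connectivity of the Johnson graph, used as in the classical treatment of equality in Sperner's theorem.
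\end{remark}

\subsection{Two further lower bounds}
The next two counts are known. The first is the standard fact that a strong edge coloring needs at least $d(u)+d(v)-1$ colors for any edge $uv$; see \cite{FSGT} for these colorings and \cite{YTCC} for their relation to PDAs. The second is \cite[Lemma 2.8 and Theorem 2.10]{Wei}.

\begin{theorem}
\label{th-second}
Every $(K,F,Z,S)$ PDA with $Z<F$ satisfies
\begin{align}
S&\geq\frac{K(F-Z)}{F}+(F-Z)-1,\label{eq-cross}\\
S&\geq\frac{K(F-Z)}{Z+1}.\label{eq-frequency}
\end{align}
\end{theorem}
\begin{proof}
There are $K(F-Z)>0$ integer entries, so some row contains at least $K(F-Z)/F$ distinct integers. A column through one of them contains $F-Z$ distinct integers, and shares only one with that row by Lemma~\ref{lem-entry}(b). This gives \eqref{eq-cross}. By Lemma~\ref{lem-entry}(c), each integer occurs at most $Z+1$ times. This gives \eqref{eq-frequency}.
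\end{proof}

\section{Construction of the PDAs from subsets}
\label{sec-construction}
All three classes are cases of \cite[Theorem IV.2]{SZG}. In the language of strong edge colorings, the construction goes back to Quinn and Benjamin \cite{QB}.

\begin{lemma}[\cite{SZG}]
\label{lem-subsets}
For positive integers $a$, $b$ and $k$ with $a+b\leq k$, there is a
$\left(\binom kb,\binom ka,\binom ka-\binom{k-b}{a},\binom k{a+b}\right)$ PDA.
\end{lemma}
\begin{proof}
Label the rows, columns and integers by the subsets of $[0,k)$ of sizes $a$, $b$ and $a+b$, respectively. In cell $(A,B)$ put $A\cup B$ if $A\cap B=\emptyset$, and a star otherwise. Every integer occurs, and every column has $\binom{k-b}{a}$ integer entries. If distinct cells $(A,B)$ and $(A',B')$ both hold $C$, then $B=C\setminus A$ and $B'=C\setminus A'$, so $A\neq A'$ and $B\neq B'$. Since $|A|=|A'|$, both $A\cap B'=A\setminus A'$ and $A'\cap B=A'\setminus A$ are nonempty. Thus C1 holds.
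\end{proof}

The choices $(a,b)=(t,1)$, $(t,k-t-1)$ and $(1,t)$ give the PDAs $\mathbf P_0$, $\mathbf P_1$ and $\mathbf P_2$ of Table~\ref{tab-parameters}.

\begin{example}
For $k=4$ and $t=2$, the array $\mathbf P_0$ is
\[
\begin{array}{c|cccc}
   & 0 & 1 & 2 & 3\\ \hline
01 & * & * & 012 & 013\\
02 & * & 012 & * & 023\\
03 & * & 013 & 023 & *\\
12 & 012 & * & * & 123\\
13 & 013 & * & 123 & *\\
23 & 023 & 123 & * & *
\end{array}
\]
and each row is labeled by its star set. To replace $0$ by $3$ in the star set $01$, as in Theorem~\ref{th-first}, read the entry $013$ in column $3$ and look for it in column $0$. It lies in row $13$.
\end{example}

\section{Three Pareto-optimal PDAs}
\label{sec-optimal}
\begin{theorem}[Cheng, Yan, Tang and Jiang \cite{CYTJ}]
\label{th-main}
The PDAs $\mathbf P_0$ and $\mathbf P_2$ are Pareto-optimal for all integers $0<t<k$. The PDA $\mathbf P_1$ is Pareto-optimal for all integers $0<t<k-1$.
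\end{theorem}
\begin{proof}
Let $F^*$ and $R^*$ be the packet number and rate of the PDA in question. Consider any $(K,F,Z,S)$ PDA satisfying \eqref{eq-competitor}, and let $R=S/F$. Thus $F\leq F^*$ and $R\leq R^*$, and we must show that both are equalities.

\emph{The PDA $\mathbf P_0$.} Here $K=k$, and the rows contain $KZ/F=t$ stars on average. Since $R\leq R^*=(k-t)/(t+1)$, equality holds in Theorem~\ref{th-first}. Hence $R=R^*$ and $F\geq\binom kt=F^*$.

\emph{The PDA $\mathbf P_1$.} Here $(F-Z)/F=(t+1)/F^*$ and $K(F-Z)/F=(t+1)\binom k{t+1}/\binom kt=k-t$. Dividing \eqref{eq-cross} by $F$ gives
\[
R\geq\frac{k-t-1}{F}+\frac{t+1}{F^*}\geq\frac{k}{F^*}=R^*.
\]
So equality holds throughout, and $k-t-1>0$ gives $F=F^*$.

\emph{The PDA $\mathbf P_2$.} Here $Z/F=t/k$ and $F^*=k$. Dividing \eqref{eq-frequency} by $F$ gives
\[
R\geq\frac{(k-t)\binom kt}{tF+k}\geq\frac{(k-t)\binom kt}{tk+k}=\frac1k\binom k{t+1}=R^*.
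\]
So equality holds throughout, and $t>0$ gives $F=F^*$.
\end{proof}

\begin{remark}
Six families are listed in \cite[Theorem 8]{CYTJ}, for $0<t<k-1$. As noted there, the other three arise by substituting $k-t-1$ for $t$. Theorem~\ref{th-main} therefore covers all six.
\end{remark}

\begin{remark}
The proof also shows that $\mathbf P_0$ is the only PDA with its parameters, up to relabeling. In any such PDA, Theorem~\ref{th-first} and \eqref{eq-tight} show that $i\mapsto A_i$ and $s\mapsto T_s$ map onto the $t$-subsets and the $(t+1)$-subsets of the columns. By counting, they are bijections. Then \eqref{eq-tight} is exactly the rule defining $\mathbf P_0$.
\end{remark}

\section{Comparison with previously known proofs}
\label{sec-comparison}

\subsection{Comparison 1: the PDA $\mathbf P_0$}
In \cite{CYTJ}, the stars in the subarrays spanned by equal integers are counted in two ways, and the Cauchy--Schwarz inequality is applied twice. The equality case shows that the PDA is regular, meaning that all integers occur equally often. The bound $F\geq\binom Kt$ is then quoted from \cite{YCTC}, where it needs a separate induction.

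Two later arguments give the stronger conclusion that $\binom Kt$ divides $F$, once every row is known to have $t$ stars. Wei's argument \cite[Theorem 3.4]{Wei}, applied to the transposed array, sums the recursive bound and examines equality in its ceilings. The argument of \cite[Lemmas 3.2 and 3.3]{DSX}, which allows more general delivery, averages over orderings of the users. It then shows that unions of equally many caches have equal sizes, passes from unions to intersections by induction, and ends with a double count. Its step on unions also moves between subsets one element at a time, and is the closest precedent we know for our exchange.

Theorem~\ref{th-first} assumes nothing about individual rows. The single line \eqref{eq-weights} gives the rate bound, the equal sizes of the star sets and the identity \eqref{eq-tight}. Two applications of that identity give the packet number.

\subsection{Comparison 2: the PDA $\mathbf P_1$}
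The proof of \cite[Theorem 9]{CYTJ} has two halves. The first extracts \eqref{eq-cross} from the recursive bound \cite[Theorem 5]{CYTJ} and makes the calculation that we use above, for $F<F^*$. The second passes to a conjugate array and applies the quadratic bound \cite[Theorem 3]{CYTJ}. Here \eqref{eq-cross} is read from one row and one column, and it settles both halves. The recursive bound can be stronger for other parameters, but this theorem does not require it.

\subsection{Comparison 3: the PDA $\mathbf P_2$}
In \cite{CYTJ}, inequality \eqref{eq-frequency} is obtained by dropping the ceilings from the recursive bound and evaluating a sum of products. Wei's count already avoids this, and we claim no further simplification of that step.

\section{Conclusion}
\label{sec-conclusion}
We proved that the three classes in Table~\ref{tab-parameters} are Pareto-optimal among PDAs with the same number of users and memory ratio. Each class corresponds to one part of Lemma~\ref{lem-entry}. Apart from counting, the proof uses only the convexity of $1/(z+1)$ and the fact that two sets of equal size are joined by single exchanges.

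It would be useful to have a version of the exchange argument for arrays in which \eqref{eq-tight} holds at most entries rather than all of them. Such a version might bound the packet number of PDAs whose rate is close to that of the MN scheme.

\end{document}
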